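# Ex-Post Regret Learning without Trees: A Short Proof of Minimax Regret Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saran and Serrano (2010) study randomly matched players who occasionally revise their actions in response to ex-post regret. They show that when revisions are rare, first-price bidders settle at about half their valuations, and Bertrand sellers at about the price that yields half the monopoly profit. This note proves both statements, with the same hypotheses and bounds, from one observation: in a stationary regime, players of a given type enter any set of actions as often as they leave it. The proof uses no rooted trees, resistances or cycles, and no theorem on perturbed Markov chains. The same observation gives the authors' weighted cycle test.

**Keywords:** Ex-Post Regret; Stochastic Stability; Flow Balance; Minimax Regret; First-Price Auction; Bertrand Duopoly.

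**JEL:** C72; C73; D43; D44; D83.

## 1 Introduction

A bidder who knows nothing about her rivals' valuations can still see, once an auction is over, which bids would have served her better. Saran and Serrano (2010), henceforth SS, ask where a population ends up if its members act on such hindsight. The recurrent classes of their process can be read off from its definition, but may be too large to predict much. Their main selection theorem (Propositions 4.11 and 4.13 in SS) shows that, in first-price auctions and Bertrand duopolies, stochastic stability confines every type to within one or two grid points of its minimax regret action.

The proof in SS has three layers. The first is Young's (1993) characterization of stochastic stability by rooted trees of least resistance. The second is a weighted cycle test, obtained by cutting and reconnecting those trees. The third applies the test to the auction, after adapting the underlying graph to ties, by an induction on valuations with separate odd and even cases. For the duopoly, SS give a sketch and omit the proof.

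Here the first two layers are replaced by a lemma with a one-paragraph proof. Count the players of one type whose actions lie in a given set. Under the invariant distribution, this count is as likely to rise as to fall. So in a stochastically stable state, no regret that draws a player into the set can exceed every regret that could draw her out. Each game is then settled by looking at three matches.

For completeness, I also prove the description of the recurrent classes and the weighted cycle test. The selection theorem needs neither. The illustrations in SS of the process without mistakes are not revisited.

### 1.1 Related Literature

The model and the four propositions below are due to SS. Several ingredients of the proofs are theirs too: matching a player against opponents who have nothing to gain from trade, comparing her gains with half the available surplus, and tracking how many players are above a threshold or at a target bid. SS follow these counts around cycles of states. What this note adds is to apply stationarity to the counts directly, together with the choice of opponent in the last step for each game.

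The half-valuation prediction already appears in Saran and Serrano (2007), and Saran and Serrano (2014) is a later journal version of SS. I have not been able to examine the proofs in those two texts. Numbering and comparisons refer to the June 2010 version, whose proof is the simplest earlier one known to me. Minimax regret goes back to Savage (1951), and the associated equilibrium to Hyafil and Boutilier (2004).

The balance of stationary flows across a cut is classical; see Kelly (1979, Chapter 1). Nor is it new to study stochastic stability without constructing trees. Ellison (2000) compares the difficulty of entering and leaving a basin of attraction, Wicks and Greenwald (2005) reduce the state space recursively, and Betz and Le Roux (2014, 2015) start from a balance identity for escape probabilities. No result from any of these works is assumed below.

### 1.2 Plan of the Paper

Section 2 sets out the model, and Section 3 treats the process without mistakes. Section 4 states the balance lemma, the selection results and the cycle test. Section 5 concludes. All proofs are in Section 6.

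## 2 Ex-Post Regret Learning

A game has $N$ positions. Position $i$ has a finite action set $A_i$ and finitely many types. For each type $v$ there is a finite, nonempty population $\mathcal P_{i,v}$. A player's payoff depends on her own type, on the action profile, and possibly on a tie-breaking lottery. Every player holds one action at a time, and a *state* $\sigma$ lists the distribution of actions in each population.

In each period one player is drawn for each position, uniformly and independently. The drawn players use the actions they hold, and any lottery is resolved. Call the draw together with the lottery's outcome an *encounter*. It is *possible in* $\sigma$ if it has positive probability in that state. This is random matching. Fixed matching is the special case with a single player in each position.

A participant's *regret* $\Delta$ for another action $a'$ is the expected payoff of $a'$ against her opponents' actions, minus the payoff she actually received. It may be negative. After the encounter the participants revise independently, and nobody else moves. There are two versions of the revision rule.

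- **Without mistakes.** A participant keeps her action with positive probability. She switches to $a'$ with positive probability if and only if $\Delta>0$.

- **With mistakes.** A participant switches to each other action $a'$ with probability
$$q^{1/\max\{\Delta,\gamma\}},$$
and otherwise keeps her action. The constant $\gamma>0$ is smaller than every positive regret the game can produce, and $q\in(0,1)$ is small enough that she keeps her action with positive probability.

The chain with mistakes is irreducible, so it has a unique invariant distribution $\mu_q$. A state $\sigma$ is *stochastically stable* if $\mu_q(\sigma)$ does not tend to $0$ as $q\to0$ with $\gamma$ fixed. This agrees with the usual definition through $\lim_{q\to0}\mu_q$, but we shall not need that limit to exist.

## 3 Long-Run Behavior without Mistakes

Let $R(\sigma)$ be the set of states obtained by taking an encounter possible in $\sigma$ and letting each participant either keep her action or adopt one for which her regret is positive. A nonempty set of states is *closed* if it contains $R(\sigma)$ whenever it contains $\sigma$. A state is a *sink* if no encounter possible in it produces positive regret. The game is *weakly acyclic* if repeated application of $R$ can lead from every state to a sink.

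In a game without lotteries, the closed sets are the CUSOBR sets of SS under fixed matching and their CUSOAEBR sets under random matching. The sinks are, respectively, the pure Nash equilibria and the pure ex-post equilibria. The next statement therefore combines their Propositions 3.2 and 4.4 and Corollaries 3.4 and 4.6. Its proof is essentially theirs.

**Proposition 3.1.** *Without mistakes, the recurrent classes are the minimal closed sets, and the absorbing states are the sinks. In a weakly acyclic game, every recurrent class is a single sink.*

## 4 Stochastic Stability

From now on players make mistakes. Fix a population $\mathcal P_{i,v}$ and a set of actions $S\subseteq A_i$. Let $L_v(S)$ be the largest regret that a member who plays in $S$ can have for an action outside $S$, over all actions of her opponents and all outcomes of the lottery. If no such regret is positive, put $L_v(S)=0$. This number depends on the payoffs and not on the state. The position $i$ is omitted from the notation.

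**Lemma 4.1.** *(Balance) Let $\sigma$ be stochastically stable. Suppose that, in some encounter possible in $\sigma$, a member of $\mathcal P_{i,v}$ plays outside $S$ and has regret $g>0$ for an action in $S$. Then $g\le L_v(S)$.*

### 4.1 Applications: First-Price Auctions and Bertrand Duopolies

In the first-price auction there are $N\ge2$ positions. For each of them, the set of valuations and the set of bids are both $\{0,\delta,2\delta,\dots,1\}$. The highest bid wins, with ties broken by a fair lottery. The winner receives her valuation minus her bid, and the others receive $0$.

**Proposition 4.2.** *(SS, Proposition 4.11) In a stochastically stable state of the first-price auction, every bidder with valuation $v$ bids in $\left[\frac{v-\delta}{2},\frac{v+\delta}{2}\right]$.*

In the duopoly, demand at price $p$ is $(x-p)/y$, where $x,y>0$ and $x$ is a multiple of $\delta$. In both positions, the set of marginal costs is $\{0,\delta,\dots,x\}$ and the set of prices is $\{0,\frac\delta2,\delta,\dots,x\}$. The lower price wins the whole market, with ties broken by a fair lottery. A winner with cost $c$ and price $p$ receives $(p-c)(x-p)/y$, and the loser receives $0$. The lower of the prices that yield half the monopoly profit is
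$$\hat p(c)=\frac{x+c}{2}-\frac{x-c}{2\sqrt2}.$$
Let $p^+(c)$ be the smallest available price that is at least $\hat p(c)$.

**Proposition 4.3.** *(SS, Proposition 4.13) In a stochastically stable state of the Bertrand duopoly, every seller with cost $c$ posts a price in $[p^+(c),\,p^+(c)+\delta]$.*

The two proofs follow the same pattern. Types with nothing to gain take the least aggressive action. A player who is too aggressive regrets it too strongly on meeting them. A player who is too timid regrets it too strongly on losing to a suitably chosen opponent.

**Remark:** Only the ordering of regrets matters. The proofs also apply if the switching probability is $q^{1/\lambda(\max\{\Delta,\gamma\})}$ for a positive, strictly increasing function $\lambda$, as in footnote 22 of SS.

### 4.2 The Weighted Cycle Test

If the chain can move from $\sigma$ to $\sigma'\ne\sigma$ in one period, the probability of doing so is a finite sum of positive powers of $q$, each multiplied by a factor with a positive limit. It is therefore of exact order $q^r$ for some $r>0$, called the *resistance* of the move. Form a directed graph with an edge from each $\sigma$ to each $\sigma'\in R(\sigma)\setminus\{\sigma\}$, weighted by its resistance.

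**Proposition 4.4.** *(SS, Proposition 4.9) Suppose an edge from $\sigma$ to $\sigma'$ has weight $w<1/\gamma$, and that every directed cycle through this edge, if there is any, contains a heavier edge. Then $\sigma$ is not stochastically stable.*

## 5 Conclusion

Minimax regret selection in these two games follows from the stationarity of a few head counts. Since such a count changes by at most one per period, simultaneous revisions by opponents never need to be examined. What remains is a comparison of two regrets in the one-shot game. Lemma 4.1 holds for every finite game with private values, so the same comparison can be tried in other trading mechanisms.

## 6 Proofs

**Proof of Proposition 3.1:** By inertia and independence, $R(\sigma)$ is exactly the set of states that can follow $\sigma$. So the closed sets are those the chain cannot leave, and the minimal ones are its recurrent classes. Any switch changes the state, because at most one player per position moves. Hence the absorbing states are the sinks. In a weakly acyclic game every closed set contains a sink, so a minimal one contains nothing else. $\square$

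**Proof of Lemma 4.1:** Suppose $g>L_v(S)$. Since also $g>\gamma$, the number $\ell=\max\{L_v(S),\gamma\}$ is less than $g$. Run the chain for one period from the distribution $\mu_q$, and let $X$ count the members of $\mathcal P_{i,v}$ whose actions lie in $S$. The count changes by at most one, and its expectation does not change, so it rises and falls with equal probability. Let $\kappa>0$ be the probability of the given encounter in state $\sigma$, which does not depend on $q$. Then
$$\mu_q(\sigma)\,\kappa\,q^{1/g}\;\le\;\Pr(X\text{ rises})\;=\;\Pr(X\text{ falls})\;\le\;|A_i|\,q^{1/\ell}.$$
The last inequality holds because, after any encounter, each switch of a member out of $S$ has probability at most $q^{1/\ell}$. As $1/\ell>1/g$, we obtain $\mu_q(\sigma)\to0$, a contradiction. $\square$

**Proof of Proposition 4.2:** Fix a stochastically stable state. The inequality in Lemma 4.1 does not depend on the unit of money, so measure valuations, bids and regrets in units of $\delta$. We must show that every bid $b$ held by a bidder of type $v$ satisfies $\lfloor v/2\rfloor\le b\le\lceil v/2\rceil$.

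*Step 1: type $0$ bids $0$.* This type can never earn a positive payoff, and earns $0$ by bidding $0$. So $L_0(\{0\})=0$. If some bidder of type $0$ holds a positive bid, draw her with opponents of type $0$. The winner has a positive bid and a negative payoff, hence positive regret for the bid $0$. This contradicts Lemma 4.1.

*Step 2: nobody bids above $\lceil v/2\rceil$.* Let $v\ge1$ and $S=\{0,\dots,\lceil v/2\rceil\}$. Bids in $S$ always pay at least $0$, and bids outside $S$ always pay less than $v/2$. So $L_v(S)<v/2$. If a bidder of type $v$ holds a bid $b\notin S$, draw her with opponents of type $0$. Her regret for the bid $1\in S$ is $b-1\ge v/2$. This contradicts Lemma 4.1.

*Step 3: nobody bids below $\lfloor v/2\rfloor$.* Otherwise, among all bidders who do, in all positions, choose one whose bid $b$ is smallest. Let $v$ be her type and $m=\lfloor v/2\rfloor>b$. Take a bidder of type $2b<v$ in another position. That bidder bids exactly $b$: no more by Steps 1 and 2, and no less by the minimality of $b$. Draw these two, fill any other positions with type $0$, and let our bidder lose the tie. Her regret for the bid $m$ is $v-m\ge1$.

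This contradicts Lemma 4.1, because $L_v(\{m\})<v-m$. Indeed, after a loss with $m$, only a higher bid could have done better, so every regret is at most $v-m-1$. After a win with $m$, every regret is less than $v-(v-m)=m\le v-m$, since every bid has expected payoff less than $v$ (the bid $0$ at best ties). $\square$

**Proof of Proposition 4.3:** Write costs as $c=x-v\delta$ and prices as $p=x-b\delta/2$. Call the nonnegative integers $v$ and $b$ the seller's type and bid. The higher bid wins, and in units of $\delta^2/(4y)$ the winner receives
$$u_v(b)=b(2v-b)=v^2-(b-v)^2.$$
Put $\theta=1+1/\sqrt2$ and $m_v=\lfloor\theta v\rfloor$. The price $\hat p(c)$ corresponds to $\theta v$, and $p^+(c)$ to $m_v$. So we must show that $m_v-2\le b\le m_v$ in a stochastically stable state. Fix such a state.

For $v\ge1$ we have $v\le m_v<\theta v<2v$, since $\theta$ is irrational and lies between $1$ and $2$. Also $u_v(\theta v)=v^2/2$, and $u_v$ is strictly decreasing beyond $v$. Hence
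$$u_v(m_v)>v^2/2>u_v(b)\qquad\text{for all } v\ge1 \text{ and all bids } b>m_v.\tag{1}$$

*Step 1: type $0$ bids $0$.* Since $u_0(b)=-b^2$, Step 1 of the preceding proof applies unchanged.

*Step 2: nobody bids above $m_v$.* Let $v\ge1$ and $S=\{0,\dots,m_v\}$. Bids in $S$ always pay at least $0$, and by (1) bids outside $S$ always pay less than $v^2/2$. So $L_v(S)<v^2/2$. If a seller of type $v$ holds a bid $b\notin S$, draw her with an opponent of type $0$. Her regret for the bid $v\in S$ is $v^2-u_v(b)>v^2/2$. This contradicts Lemma 4.1.

*Step 3: nobody bids below $m_v-2$.* Suppose a seller of type $v$ bids $b\le m_v-3$. Then $v\ge2$, and $m_v-m_{v-1}\in\{1,2\}$ gives $b<m_{v-1}<m_v$. Draw her with an opponent of type $v-1$, who bids at most $m_{v-1}$ by Step 2. Let $t\in\{v-1,v\}$ be the type of the loser. In either case the winning bid, and hence the losing one, is below $m_t$. So the loser has regret $u_t(m_t)>t^2/2$ for the bid $m_t$.

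This contradicts Lemma 4.1, because $L_t(\{m_t\})<t^2/2$. Indeed, after a loss with $m_t$, only a higher bid could have done better, and by (1) it pays less than $t^2/2$. After a win with $m_t$, every regret is at most $t^2-u_t(m_t)<t^2/2$. $\square$

**Proof of Proposition 4.4:** Let $U$ consist of $\sigma'$ and all states reachable from it along edges of weight at most $w$. The hypothesis on cycles gives $\sigma\notin U$. Every one-period move out of $U$ has resistance greater than $w$: either it is an edge heavier than $w$, or it requires a switch without positive regret and so has resistance at least $1/\gamma$. Under $\mu_q$ the chain enters and leaves $U$ with equal probability. Hence, for some constant $\kappa>0$ and all small $q$,
$$\mu_q(\sigma)\,\kappa\,q^{w}\le\Pr(\text{enter }U)=\Pr(\text{leave }U)=o(q^{w}).$$
Thus $\mu_q(\sigma)\to0$. $\square$

## References

Betz, V., Le Roux, S., 2014. Multi-Scale Metastable Dynamics and the Asymptotic Stationary Distribution of Perturbed Markov Chains. arXiv:1412.6979.

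Betz, V., Le Roux, S., 2015. Stable States of Perturbed Markov Chains. arXiv:1508.05299.

Ellison, G., 2000. Basins of Attraction, Long-Run Stochastic Stability, and the Speed of Step-by-Step Evolution. Review of Economic Studies 67, 17-45.

Hyafil, N., Boutilier, C., 2004. Regret Minimizing Equilibria and Mechanisms for Games with Strict Type Uncertainty. Proceedings of the 20th Conference on Uncertainty in Artificial Intelligence, 268-277.

Kelly, F. P., 1979. Reversibility and Stochastic Networks. Chichester: Wiley.

Saran, R., Serrano, R., 2007. The Evolution of Bidding Behavior in Private-Values Auctions and Double Auctions. Working Paper 2007-01, Department of Economics, Brown University.

Saran, R., Serrano, R., 2010. Ex-Post Regret Learning in Games with Fixed and Random Matching: The Case of Private Values. Working Paper 2010-11, Department of Economics, Brown University.

Saran, R., Serrano, R., 2014. Ex-Post Regret Heuristics under Private Values (I): Fixed and Random Matching. Journal of Mathematical Economics 54, 97-111.

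Savage, L. J., 1951. The Theory of Statistical Decision. Journal of the American Statistical Association 46, 55-67.

Wicks, J., Greenwald, A., 2005. An Algorithm for Computing Stochastically Stable Distributions with Applications to Multiagent Learning in Repeated Games. Proceedings of the 21st Conference on Uncertainty in Artificial Intelligence. arXiv:1207.1424.

Young, H. P., 1993. The Evolution of Conventions. Econometrica 61, 57-84.
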